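# SHARP LIMITS OF SLIDING-WINDOW CLIENT SCORING UNDER ON-OFF ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A federated server with trusted data can use a client's history to excuse an update that opposes its reference direction. An on-off attacker can claim the same tolerance. We study this conflict for all rules that weight a client by its last $W$ cosines with $K$ references. We compare a rule's *leakage*, the worst-case long-run rate of net opposition it admits, with what it discards from a benign client whose cosines are i.i.d. over rounds. For one reference, we determine the least discarded alignment exactly, for every window, leakage level and benign distribution. For several references and nondegenerate distributions with positive means, we determine the optimal exponential decay of the discarded weight on both sides of a transition at exponentially small leakage. Leakage $e^{-o(W)}$ suffices to match the exclusion exponent of History-Guided Directional Aggregation (HGDA). Zero leakage imposes a second limit, set by how often the references support the client simultaneously. Our rules attain these optima without knowing the benign distribution. In contrast, HGDA's normalized score has leakage bounded away from zero as $W$ grows. On a convex example with exact references and heterogeneous benign clients, 28% Byzantine clients make its loss diverge.

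## 1 INTRODUCTION

A trusted reference offers a simple defense against poisoning: discard every update that opposes it (Cao et al., 2021). This also discards benign updates, because clients with different data sometimes disagree with the server. HGDA (Anonymous, 2027) retains more of them. It sums each client's signed cosines over a sliding window and requires net support under two references. Its Proposition 3 shows that a client with independent cosines of positive mean is excluded with exponentially small probability. Its experiments report resilience to on-off attacks, including fixed schedules with periods of at most five rounds.

These results leave open whether benign retention and worst-case protection are compatible. The difficulty is that evidence expires. An attacker can submit helpful updates while its score is zero, wait for its earlier opposition to leave the window, and then submit harmful updates at a positive score.

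We therefore ask how well any rule can do with the same information. The rule must limit the opposition it admits on every input sequence. Subject to this constraint, it should remove as little weight as possible from a benign client.

We prove the following results.

- **One reference.** For i.i.d. benign cosines with window mean $\bar r_W$, the least discarded alignment at leakage $\lambda$ is exactly $\mathbb E[-\lambda-\bar r_W]_+$. One explicit rule attains it for all distributions (Theorem 1).
- **Several references.** We construct a rule whose leakage and benign loss are both exponentially small, given independent rounds and a known positive margin (Theorem 2 and Corollary 1). For nondegenerate i.i.d. cosines, we find the optimal loss exponent whenever the leakage is subexponential or superexponential in $W$ (Theorem 3).
- **HGDA.** Its normalized score has leakage at least $(3-2\sqrt2)/2-o(1)$. A fixed periodic attack defeats the complete algorithm on an instance where its history-free version descends (Proposition 2).

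## 2 RELATED WORK

**Trusted references and reputation.** FLTrust weights updates by the positive part of their current cosine (Cao et al., 2021). This score has zero leakage and rejects all opposing updates. ByGARS averages inner products with a server gradient over time, and its analysis assumes a fixed multiplicative attack distribution (Regatti et al., 2020). Lewis et al. (2023) study on-off attacks against federated defenses. We know of no earlier matching bounds on benign retention under arbitrary attack schedules.

**Bounded recall.** The closest theoretical work is by Schneider & Vodrahalli (2024), following Zapechelnyuk (2008). They show that windowed mean-based learners have constant per-round regret and that averaging over restarts attains the optimal order $W^{-1/2}$. Our attack is an analogue of their counterexample. We also borrow their ideas of erasing memory with zeros and starting a process in every round. In our setting the server sees the current update before weighting it, and a worst-case constraint is traded against a distributional objective.

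**Controlling partial sums.** Even-Dar et al. (2008) and Kapralov & Panigrahy (2011) trade a very small loss against regret in prediction. Our use of a tiny stake that grows with success is in the same spirit. Smirnov & Vershynin (2026) confine a symmetric random walk by discarding steps, using a state that persists indefinitely.

**Fluctuation theory.** Our one-reference rule uses a windowed form of Lindley's (1952) statistic. Its analysis adapts Garsia's (1965) proof of the maximal ergodic inequality and the cyclic argument behind the identity of Kac (1954) and Spitzer (1956). These tools are classical. Our contribution in that case is to show that they solve the weighting problem exactly. Several references require a different construction.

## 3 METHOD

We first define the two performance measures, then treat one and several references. Appendices A–E give the proofs.

### 3.1 Setting and performance measures

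In round $t$, a client submits a unit direction $u_t$ and the server holds unit references $q_1^t,\dots,q_K^t$. The alignment vector $r_t\in[-1,1]^K$ has entries $r_{t,h}=\langle u_t,q_h^t\rangle$. An absent client or a zero update gives $u_t=0$ and $r_t=0$. We set $r_t=0$ for $t\le0$. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector and $[x]_+=\max(x,0)$.

A *window rule* is a measurable function $f$ that assigns the weight
$$w_t=f(r_{t-W+1},\dots,r_t)\in[0,1].$$
Its *leakage* is
$$\Lambda(f)=\sup_{(r_t)}\ \max_h\ \limsup_{T\to\infty}\Big(-\frac1T\sum_{t=1}^T w_t r_{t,h}\Big).\tag{1}$$
Zero leakage means that no schedule produces a sustained drift against any reference.

For a benign client with i.i.d. alignment vectors of law $P$, define the *discarded weight* and its optimum by
$$D_P(f)=\mathbb E\big[(1-w_W)\,\mathbb I\{r_W\ne0\}\big],\qquad D_P^*(W,\lambda)=\inf_{\Lambda(f)\le\lambda}D_P(f).\tag{2}$$
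This quantity bounds the bias caused by weighting, since $\|\mathbb E[w_Wu_W]-\mathbb Eu_W\|\le D_P(f)$. The infimum allows the rule to know $P$.

With its default regularizer, HGDA's score is
$$s_t=\left[\min_h\frac{\sum_{j=t-W+1}^t r_{j,h}}{\sqrt{\sum_{j=t-W+1}^t|r_{j,h}|+2}}\right]_+ .\tag{3}$$
Since $s_t\le\sqrt W$, the normalized score $s_t/\sqrt W$ is a window rule.

### 3.2 One reference

Let $K=1$ and $\lambda\in[0,1]$. The *suffix rule* gives a client credit for its best recent run, including the empty run:
$$B_t=\max_{0\le j\le W-1}\sum_{i=1}^j(r_{t-i}+\lambda),\qquad
w_t=\begin{cases}1,& r_t+\lambda+B_t\ge0,\\[2pt] (\lambda+B_t)/|r_t|,&\text{otherwise.}\end{cases}\tag{4}$$

**Theorem 1 (Exact trade-off).** *The suffix rule has leakage at most $\lambda$. For every $W\ge1$, $\lambda\in[0,1]$ and i.i.d. sequence in $[-1,1]$,*
$$\min_{\Lambda(f)\le\lambda}\mathbb E\big[(1-w_W)|r_W|\big]=\mathbb E\Big[-\lambda-\frac1W\sum_{j=1}^Wr_j\Big]_+ ,\tag{5}$$
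*and the suffix rule attains the minimum.*

We call the expectation on the left the *discarded alignment*. It equals $D_P(f)$ for laws on $\{-1,0,1\}$.

Already at $\lambda=0$, the suffix rule gives full weight whenever the window sum is nonnegative. It therefore retains in full every update that one-reference HGDA retains at all, and it has zero leakage.

### 3.3 Several references

With several references, one weight must satisfy several constraints. Rejecting an update to protect one reference can remove support that another reference needs. We handle this with overlapping accounts, each of which closes when its losses under any reference become too large. A tax on accepted weight finances new accounts.

The *compounding rule* has parameters $\lambda\in[0,1]$, a tax $\tau\in(0,1]$ and an integer $\ell\ge2$. Put $\gamma=\tau/(4\ell)$. Index the current window by $1,\dots,W$ and define
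$$z_j=r_j+\big((1-\tau)\lambda-\tau\big)\mathbf 1\in[-2,2]^K.$$
Account $s$ is *open at* $j\ge s$ if $\sum_{i=s}^u z_i\ge-4\ell\,\mathbf 1$ for every $u\in[s,j]$. Starting from $v_0=0$, compute
$$v_j=\begin{cases}1,&z_j\ge0,\\[2pt] \min\Big\{1,\ \gamma\displaystyle\sum_{1\le s\le j,\ s\text{ open at }j}(\lambda+v_{s-1})\Big\},&\text{otherwise.}\end{cases}\tag{6}$$
The output is $v_W$. The recursion is rerun on each window, at a cost of $O(KW^2)$ scalar operations.

**Theorem 2 (Finite-window guarantee).** *The compounding rule has leakage at most $\lambda$. Suppose $r_1,\dots,r_W$ are independent. Let $\varrho\in(0,1]$ and $x_1,\dots,x_K\ge0$ satisfy $\mathbb E e^{-x_hz_{j,h}}\le\varrho$ for all $j,h$. Let $q=\max_j\Pr(\min_h z_{j,h}<0)$. Then*
$$\Pr(w_W<1)\le(K+3)^{W/\ell}\,\varrho^{\,W-\ell-(2/\gamma)\log(1+1/\lambda)}\qquad\text{if }\lambda>0,\tag{7}$$
$$\Pr(w_W<1)\le(K+3)^{W/\ell}\,\max\{\varrho,q^{1-1/\ell}\}^{\,W-\ell-\ell/\gamma}\qquad\text{if }\lambda\ge0.\tag{8}$$

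**Corollary 1 (Known margin).** *Let $\mu\in(0,1]$, $\ell=\lceil32\mu^{-2}\log(K+3)\rceil$ and $W\ge40\ell/\mu$. There is a window rule with leakage at most $e^{-\mu W/(128\ell)}$ such that*
$$\Pr(w_W<1)\le e^{-\mu^2W/32}$$
*whenever the alignment vectors are independent and $\mathbb Er_{j,h}\ge\mu$ for all $j,h$.*

To state the optimal exponent, define for $r\sim P$, with coordinates $r_h$,
$$I(\lambda)=\min_h\ \sup_{x\ge0}\big(-\log\mathbb Ee^{-x(r_h+\lambda)}\big),\qquad p=\Pr\big(\min_h r_h>0\big).$$

**Theorem 3 (Optimal exponent).** *Fix $K$ and $P$, and let $\lambda_W\in[0,1]$ converge to $\lambda$. Assume that $\mathbb Er_h>-\lambda$ and $\Pr(r_h<-\lambda)>0$ for every $h$.*

*(a) If $\lambda_W>0$ and $\log(1/\lambda_W)=o(W)$, then*
$$\lim_{W\to\infty}-\frac1W\log D_P^*(W,\lambda_W)=I(\lambda).$$

*(b) Suppose $\log(1/\lambda_W)/W\to\infty$, where $\lambda_W=0$ is allowed. Suppose also that $\Pr(\min_hr_h=0,\ r\ne0)=0$. Then*
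$$\lim_{W\to\infty}-\frac1W\log D_P^*(W,\lambda_W)=\min\Big\{I(0),\ \log\frac1{1-p}\Big\}.$$

*In both cases, compounding rules with parameters independent of $P$ attain the limit.*

HGDA excludes a client exactly when some window sum is nonpositive. Under the theorem's assumptions with $\lambda=0$, Cramér's theorem gives this event probability $e^{-WI(0)+o(W)}$. Part (a) shows that the same exponent is achievable with full weights and leakage as small as $e^{-W/\log W}$. It also shows that no rule with vanishing leakage has a better exponent. Part (b) identifies when removing the remaining leakage has a cost.

### 3.4 Convergence analysis

Leakage bounds the Byzantine contribution to optimization. Consider $N$ clients, a fraction $m$ of them Byzantine, and the update
$$\theta_{t+1}=\theta_t+\eta\bar u_t,\qquad \bar u_t=\frac1N\sum_iw_i^tu_i^t.$$
Let $F\ge F_{\inf}$ have an $L$-Lipschitz gradient. Write $g_t=\nabla F(\theta_t)$ and, when $g_t\neq0$, $d_t=-g_t/\|g_t\|$.

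**Proposition 1 (Progress from bounded leakage).** *Let the weights come from a window rule with leakage at most $\lambda\le1$. Suppose a fixed convex combination of the references is within distance $\zeta$ of $d_t$ whenever $g_t\ne0$. Suppose also that, for some $C\ge0$ and every interval $J$ of rounds with nonzero gradients,*
$$\sum_{t\in J}\frac1N\sum_{i\text{ benign}}w_i^t\langle u_i^t,d_t\rangle\ge a|J|-C.$$
*If $\kappa=a-m(\lambda+\zeta)>0$, then, with $C'=C+2W$,*
$$\frac\kappa T\sum_{t=1}^T\|g_t\|\le\frac{F(\theta_1)-F_{\inf}}{\eta T}+L\eta\Big(C'+\frac12\Big)+\frac{C'\|g_1\|}T .$$

Thus leakage adds to the reference error. Taking $\eta\propto T^{-1/2}$ gives an $O(T^{-1/2})$ bound at any Byzantine fraction for which these assumptions hold.

## 4 EXAMPLES

### 4.1 HGDA under a slow on-off attack

Suppose a periodic sequence has mean zero and a period somewhat longer than $W$. Its window sum then equals minus the sum of its next few entries. A client following it receives a positive score just when it is about to oppose the reference.

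**Proposition 2 (Leakage and divergence of HGDA).**

*(a) The normalized score $s_t/\sqrt W$ has leakage at least $(3-2\sqrt2)/2-o(1)$ as $W\to\infty$.*

*(b) There is a smooth, convex, lower-bounded objective on $\mathbb R^3$, with 360 benign and 140 Byzantine clients, on which the following holds. Run HGDA with $W=100$, its default regularizer, direction grouping and server Adam. Let all learning rates be positive and bounded, and let the server rates have infinite sum. From a suitable starting point, both references equal the exact descent direction and every benign cosine is $0.1$. Yet $\|\nabla F(\theta_t)\|=1$ for all $t$ and $F(\theta_t)\to\infty$.*

The attack is fixed in advance and has period 140. It does not contradict HGDA's conditional convergence bound. It shows that history itself can cause failure, because the same instance descends with $W=1$ (Appendix E).

### 4.2 Clients without a margin

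A client can be useful in directions that the trusted data do not detect. Suppose its cosines with a single reference are i.i.d. and symmetric about zero, possibly with an atom at zero for absences. HGDA gives it zero score with probability at least $1/2$ for every $W$. The zero-leakage suffix rule reduces its weight with probability at most $1/\sqrt{\pi W}$ (Appendix B).

### 4.3 Conflicting references

Take two orthogonal references and let $P$ be uniform on $\{(0.2,-0.1),(-0.1,0.2)\}$. Both means are positive and $I(0)\approx0.057$, but $p=0$. Every zero-leakage rule gives this client weight zero in every round, for every $W$ (Lemma 3). With leakage $e^{-o(W)}$ tending to zero, the optimal discarded weight is instead $e^{-WI(0)+o(W)}$.

The gap also appears without such negative dependence. Suppose the $K$ cosines are i.i.d. with a continuous law, have positive mean and are positive with probability $0.7$. Then $I(0)$ does not depend on $K$, while the zero-leakage exponent is asymptotic to $0.7^K$ as $K\to\infty$.

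## 5 LIMITATIONS

The lower bounds concern rules that see only one client's last $W$ alignment vectors. They do not cover persistent state or comparisons between clients. The attacks need only zero updates and alignments in the benign support, but they assume that the attacker can produce those alignments on demand. Leakage does not measure harm orthogonal to the references, which enters Proposition 1 through $\zeta$.

The optimality results assume i.i.d. benign alignments, whereas alignments drift during training. Theorem 3 does not determine the exponent at $\lambda_W=e^{-cW}$ for fixed $c>0$ when its two limits differ. The constants in Corollary 1 are large, and we have not evaluated the rules empirically.

## 6 CONCLUSION

For i.i.d. benign alignments, window-based weighting has sharp limits. With one reference, the suffix rule minimizes discarded alignment at every leakage level. With several references, HGDA's exclusion exponent is compatible with almost exponentially small leakage. Achieving it with zero leakage also requires sufficiently frequent rounds in which all references support the client.

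## A LOWER BOUNDS FROM REPLAYED HISTORIES

Throughout this appendix, $\Lambda(f)\le\lambda\le1$. Repeating a sequence of length $n$ forever makes the weights eventually periodic. Equation (1) then gives
$$\sum_{\text{one period}}w_tr_t\ge-\lambda n\,\mathbf 1.\tag{9}$$
We apply this inequality to three kinds of sequences.

**Lemma 1 (Intervals).** *For every input sequence and every interval $J$, $\sum_{t\in J}w_tr_t\ge-(\lambda|J|+2W)\mathbf 1$.*

*Proof.* Repeat the entries in $J$ together with the preceding $W-1$ entries. The weights on $J$ are unchanged. The other entries contribute at most $W-1$ to each coordinate of (9), and $n=|J|+W-1$. □

**Lemma 2 (Replaying a benign window).** *For i.i.d. alignment vectors and every $h$,*
$$D_P(f)\ge\mathbb E\big[(1-w_W)|r_{W,h}|\big]\ge\mathbb E\Big[-\lambda-\frac1W\sum_{j=1}^Wr_{j,h}\Big]_+ .$$

*Proof.* The first inequality follows from $|r_{W,h}|\le\mathbb I\{r_W\ne0\}$. For the second, draw $r_1,\dots,r_W$ and repeat them. Let $\tilde w_j$ be the eventual weight of entry $j$. By (9),
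$$\sum_j(1-\tilde w_j)|r_{j,h}|\ge\sum_j(\tilde w_j-1)r_{j,h}\ge-\lambda W-\sum_jr_{j,h}.$$
The left side is also nonnegative. Each $\tilde w_j$ is computed from the cyclic shift ending in $r_j$, which is again an i.i.d. window. Every term on the left therefore has expectation $\mathbb E[(1-w_W)|r_{W,h}|]$. □

**Lemma 3 (Starting without unanimous support).** *Let $\delta>0$. Suppose $r_W\ne0$ and every nonzero vector among $r_1,\dots,r_W$ has a coordinate at most $-\delta$. Then*
$$f(r_1,\dots,r_W)\le2\lambda W(1+1/\delta)^W.$$

*Proof.* Let $w_j$ be the weight of $r_j$ when the sequence is preceded by zeros. Redefine $w_j=0$ if $r_j=0$, which changes no product $w_jr_j$. Put $A_j=2\lambda W+\sum_{i\le j}w_i$.

If $r_j\ne0$, apply (9) to $W$ zeros followed by $r_1,\dots,r_j$, in a coordinate where $r_{j,h}\le-\delta$. This gives
$$-2\lambda W\le\sum_{i<j}w_i-\delta w_j.$$
Hence $A_j\le(1+1/\delta)A_{j-1}$, which also holds if $r_j=0$. The claim follows from $w_W\le A_W$. □

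## B ANALYSIS OF THE SUFFIX RULE

*Proof of Theorem 1.* Fix $t$. Put $X_i=r_{t-i+1}+\lambda$, $Z_j=X_1+\dots+X_j$ and $M_j=\max_{0\le i\le j}Z_i$. Then
$$B_t=\max_{0\le j\le W-1}(X_2+\dots+X_{j+1}),\qquad B_{t+1}=M_{W-1},\qquad M_W=[X_1+B_t]_+ .$$
In both cases of (4),
$$w_tr_t+\lambda+B_t=M_W\ge B_{t+1}.$$
Summing over $t$ gives $\sum_{t\le T}w_tr_t\ge-\lambda T-B_1$. The leakage is therefore at most $\lambda$.

The same identity gives $(1-w_t)|r_t|=M_W-B_t-X_1$. If $Z_W>0$, then $X_1+B_t>0$ and this expression vanishes. If $Z_W\le0$, then $M_W=M_{W-1}$. Thus
$$(1-w_t)|r_t|=\mathbb I\{Z_W\le0\}\,(M_{W-1}-B_t-X_1).$$

Take $t=W$, so that the $X_i$ are i.i.d. The cyclic shift to $(X_2,\dots,X_W,X_1)$ preserves their law and $Z_W$, and turns $M_{W-1}$ into $B_t$. These two terms cancel in expectation. By exchangeability, the remaining term has expectation
$$-\mathbb E\big[\mathbb I\{Z_W\le0\}X_1\big]=\frac1W\,\mathbb E[-Z_W]_+ .$$
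This is the right side of (5). Lemma 2 gives the matching lower bound. □

**Symmetric alignments.** At $\lambda=0$, we have $w_W<1$ exactly when $Z_1,\dots,Z_W$ are all negative. For i.i.d. symmetric continuous steps, the Sparre Andersen theorem gives this event probability $\binom{2W}{W}4^{-W}\le1/\sqrt{\pi W}$ (Feller, 1971, Chapter XII). For a general symmetric law, add independent centered Gaussian noise and let its variance tend to zero. The event is open, so Fatou's lemma preserves the upper bound.

## C ANALYSIS OF THE COMPOUNDING RULE

### C.1 Leakage

Capping a sum of weights at one could in principle remove its favorable terms and keep its unfavorable ones. The next lemma shows that the loss bound survives capping when each account's capacity decreases over time.

**Lemma 4 (Capped sums).** *Let $z_1,\dots,z_T\in\mathbb R^K$ and $b\ge0$. For each $s\le T$, let $c_s:\{s,\dots,T\}\to[0,\infty)$ be nonincreasing. Suppose $\sum_{i=s}^tz_i\ge-b\mathbf 1$ whenever $c_s(t)>0$. Then*
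$$\sum_{t=1}^T\min\Big\{1,\sum_{s\le t}c_s(t)\Big\}z_t\ge-b\sum_{s=1}^Tc_s(s)\,\mathbf 1 .$$

*Proof.* Write $c_s$ as a combination of indicators of intervals $[s,e]$, with masses $c_s(e)-c_s(e+1)$ and $c_s(T+1)=0$. List all intervals of positive mass, over all $s$, as $J_1,J_2,\dots$ in nonincreasing order of their right endpoints. Their masses $a_k$ sum to $\sum_sc_s(s)$. Define
$$y_k(t)=\mathbb I\{t\in J_k\}\,\min\Big\{a_k,\Big[1-\sum_{i<k}a_i\,\mathbb I\{t\in J_i\}\Big]_+\Big\}.$$
Then $\sum_ky_k(t)=\min\{1,\sum_{s\le t}c_s(t)\}$.

No interval listed before $J_k=[s,e]$ ends before $e$. Hence $y_k$ is nonincreasing on $J_k$. Moreover, $c_s(u)>0$ for $u\in J_k$. Summation by parts gives
$$\sum_ty_k(t)z_t=\sum_{u=s}^e\big(y_k(u)-y_k(u+1)\big)\sum_{i=s}^uz_i\ge-b\,y_k(s)\mathbf 1\ge-b\,a_k\mathbf 1 .$$
Summing over $k$ proves the claim. □

*Proof of the leakage bound in Theorem 2.* Fix an input sequence. Let $v_j^a$ denote recursion (6) started in round $a$, using only accounts $s\ge a$, with $v_j^a=0$ for $j<a$. Whether an account is open does not depend on $a$. Induction on $j$ therefore shows that $v_j^a$ is nonincreasing in $a$.

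Put $a(t)=\max(1,t-W+1)$, $w_t=v_t^{a(t)}$ and $w_0=0$. These are the rule's weights for $t\ge W$, and earlier rounds do not affect (1). For $t\ge s\ge1$, define
$$c_s(t)=\gamma\big(\lambda+v_{s-1}^{a(t)}\big)\,\mathbb I\{s\ge a(t),\ s\text{ open at }t\}.$$
This is nonincreasing in $t$, and $c_s(s)\le\gamma(\lambda+w_{s-1})$.

The weight $w_t$ equals $\min\{1,\sum_sc_s(t)\}$ unless $z_t\ge0$, in which case it can only be larger. Lemma 4 with $b=4\ell$ thus yields
$$\sum_{t\le T}w_tz_t\ge-\tau\sum_{t\le T}(\lambda+w_{t-1})\mathbf 1 .$$
The definition of $z_t$ and $w_t\le1$ also give
$$w_tr_t+\lambda\mathbf 1\ge w_tz_t+\tau(\lambda+w_t)\mathbf 1 .$$
Summing and combining the two inequalities gives $\sum_{t\le T}w_tr_t\ge-\lambda T\mathbf 1$. □

### C.2 Benign retention

*Proof of (7) and (8).* Divide the last $n\ell$ rounds of the window into $n=\lfloor W/\ell\rfloor$ blocks of length $\ell$. Call block $i$ *sustained* if, for every $i\le j\le n$, the sum of $z$ over blocks $i,\dots,j$ is nonnegative in every coordinate. Call a block *seeded* if $z_u\ge0$ in one of its first $\ell-1$ rounds. Let $G$ be the set of rounds in sustained blocks.

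*Accounts in $G$ stay open.* Let $s\in G$ and $s\le u\le W$. In each coordinate, the sum from the start of the block containing $s$ through $u$ is at least $-2\ell$. The sum from that start through $s-1$ is at most $2\ell$. The sum from $s$ through $u$ is therefore at least $-4\ell$.

*Reduced weight requires few sustained blocks.* Put
$$C_j=\gamma\sum_{s\in G,\ s\le j}(\lambda+v_{s-1}).$$
The preceding step gives $v_j\ge\min(1,C_j)$. Suppose $v_W<1$. Then $C_j\le C_W<1$ and $v_j\ge C_j$ for all $j$. For each $s\in G$,
$$C_s+\lambda\ge(1+\gamma)(C_{s-1}+\lambda).$$
Hence $\lambda(1+\gamma)^{|G|}<1+\lambda$. Since $\log(1+\gamma)\ge\gamma/2$,
$$|G|\le(2/\gamma)\log(1+1/\lambda)\qquad\text{if }\lambda>0.\tag{10}$$
Also, each sustained, seeded block contains a round $s$ with $v_{s-1}=1$ and so adds at least $\gamma$ to $C_W$. There are fewer than $1/\gamma$ such blocks.

*Few sustained blocks are unlikely.* Scan the blocks from left to right. If the current block $i$ is not sustained, choose $j\ge i$ and $h$ such that the sum over blocks $i,\dots,j$ is negative in coordinate $h$. Make these blocks one piece with label $h$, and continue at $j+1$. If block $i$ is sustained, make it a piece by itself, labeled seeded or unseeded.

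Each block either continues a piece or starts one with one of $K+2$ labels. There are thus at most $(K+3)^n$ labeled partitions.

Fix one such partition. On a piece of $k$ rounds labeled $h$, the sum in coordinate $h$ is negative with probability at most $\varrho^k$, by Markov's inequality. A block is unseeded with probability at most $(q^{1-1/\ell})^\ell$. These necessary events concern disjoint rounds, so their probabilities multiply.

When $v_W<1$, the pieces labeled by a coordinate cover at least $W-\ell-|G|$ rounds. Equation (10) and a union bound give (7). Together with the unseeded pieces, they cover at least $W-\ell-\ell/\gamma$ rounds. A second union bound gives (8). □

*Proof of Corollary 1.* Take $\tau=\mu/2$, so that $\gamma=\mu/(8\ell)$, and take $\lambda=e^{-\gamma W/16}$. Each $z_{j,h}$ has mean at least $\mu/2$ and lies in an interval of length two. Hoeffding's lemma with $x_h=\mu/2$ permits $\varrho=e^{-\mu^2/8}$. Since $W\ge5/\gamma$,
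$$\ell+\frac2\gamma\log(1+1/\lambda)\le\frac{1/8+2\log2}{\gamma}+\frac W8\le\frac W2 .$$
Equation (7) is then at most $e^{\mu^2W/32}e^{-\mu^2W/16}$. □

### C.3 Optimal exponents

*Proof of Theorem 3.* We first bound the discarded weight from above, using $D_P(f)\le\Pr(w_W<1)$. Let $\ell=\ell_W\to\infty$ and $\tau=1/\ell$. The shift $(1-\tau)\lambda_W-\tau$ tends to $\lambda$. Put
$$\varrho_W=\max_h\inf_{x\ge0}\mathbb Ee^{-xz_{1,h}}.$$
For large $W$, each $z_{1,h}$ is negative with positive probability, so these infima are attained and $\varrho_W\in(0,1]$. Evaluating at fixed values of $x$ and then optimizing gives $\limsup\varrho_W\le e^{-I(\lambda)}$.

In case (a), let $\ell$ grow slowly enough that $\ell^2\log(1+1/\lambda_W)=o(W)$. Since $1/\gamma=4\ell^2$, equation (7) gives $\Pr(w_W<1)\le e^{-WI(\lambda)+o(W)}$.

In case (b), take $\ell=\lceil W^{1/4}\rceil$, so that $\ell/\gamma=4\ell^3=o(W)$. Here $q\le\Pr(\min_hr_h<\tau)$, which tends to $1-p$. Equation (8) gives the claimed exponent. Neither choice of parameters uses $P$.

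We now bound the discarded weight from below. For each $h$, each $\varepsilon>0$ and all large $W$, Lemma 2 gives
$$D_P^*(W,\lambda_W)\ge\varepsilon\Pr\Big(\frac1W\sum_{j=1}^Wr_{j,h}<-\lambda-2\varepsilon\Big).$$
Cramér's theorem states that these sample means satisfy the large deviation principle with rate
$$R_h(y)=\sup_{x\in\mathbb R}\big(xy-\log\mathbb Ee^{xr_h}\big)$$
(Dembo & Zeitouni, 1998, Theorem 2.2.3). The probability above is therefore at least $e^{-WR_h(-\lambda-3\varepsilon)-o(W)}$.

By assumption, $-\lambda$ lies strictly between the essential infimum and the mean of $r_h$. The convex function $R_h$ is thus finite and continuous near $-\lambda$, and $\min_hR_h(-\lambda)=I(\lambda)$. Letting $\varepsilon\to0$ shows that the exponent is at most $I(\lambda)$ in both cases.

Finally, assume (b) and fix $\delta>0$ with $\Pr(\min_hr_h\le-\delta)>0$. For large $W$, we have $2\lambda_WW(1+1/\delta)^W\le1/2$. Lemma 3 then gives
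$$D_P^*(W,\lambda_W)\ge\tfrac12\Pr\big(\min_hr_h\le-\delta\big)\,\Pr\big(r=0\text{ or }\min_hr_h\le-\delta\big)^{W-1}.$$
As $\delta\to0$, the last probability tends to $1-p$ by the additional assumption in (b). The exponent is therefore also at most $\log(1/(1-p))$. □

## D CONVERGENCE ANALYSIS

*Proof of Proposition 1.* Apply Lemma 1 to each Byzantine client and take the given convex combination of coordinates. Replacing the combined reference by $d_t$ costs at most $\zeta$ per round. On every interval $J$ with nonzero gradients,
$$\sum_{t\in J}\langle\bar u_t,d_t\rangle\ge\kappa|J|-C'.$$
For $y\ge0$, let $n(y)$ be the number of maximal intervals in $\{t\le T:\|g_t\|>y\}$. Smoothness and $\|\bar u_t\|\le1$ give
$$\int_0^\infty n(y)\,dy=\|g_1\|+\sum_{t<T}\big[\|g_{t+1}\|-\|g_t\|\big]_+\le\|g_1\|+L\eta T.$$
Applying the interval bound to each level set and integrating over $y$ yields
$$-\sum_{t\le T}\langle g_t,\bar u_t\rangle\ge\kappa\sum_{t\le T}\|g_t\|-C'(\|g_1\|+L\eta T).$$
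By smoothness, the left side is at most $(F(\theta_1)-F_{\inf})/\eta+L\eta T/2$. Rearranging and dividing by $T$ proves the claim. □

## E THE ATTACK ON HGDA

*Proof of Proposition 2.* Choose $n<W<2n$ and put $k=2n-W$. Let an attacker's cosine $r_t$ with every reference repeat $n$ values $\alpha$ followed by $n$ values $-\alpha$.

Each period sums to zero, so for $t\ge W$ the window sum is $S_t=-\sum_{j=1}^kr_{t+j}$. For $j\le n$, the sum of $r_tr_{t+j}$ over one period is $\alpha^2(2n-4j)$. Shifting by $n$ reverses the signs of both $S_t$ and $r_t$. Summing over one period therefore gives
$$\sum_t[S_t]_+r_t=\frac12\sum_tS_tr_t=-\frac{\alpha^2}2\sum_{j=1}^k(2n-4j)=-\alpha^2k(n-k-1).$$
By (3),
$$\sum_{\text{one period}}s_tr_t=-\frac{\alpha^2k(n-k-1)}{\sqrt{\alpha W+2}}.\tag{11}$$

For (a), take $\alpha=1$ and $n=\lceil W/\sqrt2\rceil$. Dividing the magnitude of (11) by $2n\sqrt W$ gives a lower bound on the leakage that tends to $(\sqrt2-1)^2/2=(3-2\sqrt2)/2$.

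For (b), let $F(x)=x_1^2/2$ when $|x_1|\le1$ and $F(x)=|x_1|-1/2$ otherwise. The server's loss is $F$. Benign client $i$ has loss $F(x)+\langle c_i,x\rangle$, where the 360 vectors $c_i$ are equally spaced on the centered circle of radius $\sqrt{99}$ in $e_1^\perp$. These losses average to $F$.

While all training paths stay in the region $x_1>1$, both references equal $-e_1$. Client $i$ submits the direction $-(e_1+c_i)/10$, whose cosine is $0.1$.

Take $n=70$, $k=40$ and $\alpha=0.99$. Give the 140 attackers the 140 time shifts of the periodic sequence. Attacker $j$ submits
$$-r_{t+j}\,e_1+\sqrt{1-\alpha^2}\,p_j,$$
where the $p_j$ are distinct unit vectors in $e_1^\perp$. All 500 directions are distinct, so grouping has no effect.

For $t\ge100$, summing over attackers is the same as summing over one period. By (11), the score-weighted sum of all cosines is
$$360\cdot\frac{10}{\sqrt{12}}\cdot0.1-\frac{0.99^2\cdot40\cdot29}{\sqrt{101}}<104-113<0 .$$
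The total score is also constant in $t$. The first coordinate of HGDA's aggregate is therefore a constant $U>0$ for all $t\ge100$.

Adam's bias-corrected moments in this coordinate converge to $U$ and $U^2$. Its step, divided by the learning rate, converges to $U/(U+\varepsilon)>0$, where $\varepsilon$ is Adam's stabilizer. Only finitely many steps can decrease $x_1$, and within the region their sizes do not depend on the starting point. Starting with $x_1$ large enough thus keeps every iterate and every local training path in the region. The server rates have infinite sum, so $x_1\to\infty$, which proves (b). □

With $W=1$, every positively scored direction in this instance has first coordinate at most $-0.1$. Adam then decreases $F$ in every round for as long as training remains in the region.
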